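# A Fourth-Root Law for Quasi-Maximum Likelihood Breakpoint Estimation under Non-Negligible Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gurdogan and Menz proved that ridge-regularized quasi-maximum likelihood (QML) locates the break in a pervasive factor model whose errors are arbitrary but asymptotically negligible. We determine how much error the estimator tolerates when the errors do not vanish. Suppose that there are at least two pervasive directions, that the break fraction is $\theta$, and that the block second moments of the PCA scores have asymptotic spectrum in $[m,M]$, with $\kappa=M/m$. Measure the break in the Bures–Wasserstein distance. With the best fixed ridge, the worst-case ratio of break size to error amplitude needed for consistency is $\kappa^{1/4}/\sqrt{2\theta(1-\theta)}+O_\theta(1)$, and the ridge $\sqrt{mM}$ achieves this. Every orthogonally invariant, strictly concave substitute for the log-determinant still needs a ratio of order $\sqrt{\log\kappa}$, and the von Neumann entropy achieves this order. In contrast, a CUSUM statistic normalized by the pooled second moment needs a ratio that depends on $\theta$ alone.

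*Keywords:* structural breaks, quasi-maximum likelihood, signal-to-noise ratio, factor models, Bures–Wasserstein distance, von Neumann entropy.

## 1. Introduction

Large economic and financial panels are driven by a few common factors, and a crisis or a change of policy can alter the loadings abruptly. The factors usually differ greatly in strength, and the loadings also drift a little between the large events. A procedure that dates the break has to cope with both features at once.

Let $y_1,\dots,y_n\in\mathbb R^q$ be a signal series with a break at $\lfloor\theta n\rfloor$. Write $\widehat\Sigma_{a:b}$ for the average of $y_ty_t^\top$ over $\lfloor an\rfloor<t\le\lfloor bn\rfloor$. The regularized QML estimator minimizes
$$
J_n(\nu)=\nu\,\varphi(\widehat\Sigma_{0:\nu})+(1-\nu)\,\varphi(\widehat\Sigma_{\nu:1})\tag{1}
$$
with $\varphi(A)=\varphi_\varepsilon(A):=\log\det(A+\varepsilon I_q)$.

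For factor models with weakly dependent errors, least-squares dating is analyzed by Bai, Han and Shi [2], and QML with $\varepsilon=0$ by Duan, Bai and Han [5]. The closest work is that of Gurdogan and Menz [8], who drop all stochastic assumptions. They compare the between-regime contrast with the within-regime fluctuation in the Frobenius norm, and prove consistency when the ratio exceeds
$$
c_\theta\,\frac{M+\varepsilon}{m+\varepsilon},\qquad c_\theta:=\frac1{2\sqrt{\theta(1-\theta)}} .
$$
Here $m$ and $M$ are spectral bounds for the block second moments. A large ridge removes the second factor, and they show that $c_\theta$ is sharp. Their factor-model result assumes errors that vanish on the scale of the factors. They remark, without constants, that small non-vanishing errors are admissible [8, Remark 33]. They also argue heuristically that an intermediate ridge should perform best [8, Remark 27].

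We quantify both statements, and find that **in a factor model the conditioning cannot be tuned away**. An error of root-mean-square amplitude $\eta$ that may be correlated with the factors moves a second moment within a ball of radius $\eta$ in the Bures–Wasserstein distance. For an ill-conditioned matrix, such a ball is far from a Frobenius ball.

Let $D$ be the Bures–Wasserstein distance between the two regimes, let $q\ge2$, and put $\kappa=M/m$. Corollary 12 gives the following worst-case thresholds.

| Criterion | Ratio $D/\eta$ needed for consistency |
|---|---|
| QML without ridge | at least $c_\theta\sqrt{2\kappa}-1$ |
| QML with the best fixed ridge | $\sqrt2\,c_\theta\,\kappa^{1/4}+O(c_\theta)$ |
| (1) with the best orthogonally invariant, strictly concave $\varphi$ | between $2\sqrt{\log\kappa}-O(1)$ and $2c_\theta\sqrt{\log\kappa}+O(c_\theta)$ |
| normalized CUSUM | at most $7/(\theta(1-\theta))$ |

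The second row is achieved by $\varepsilon=\sqrt{mM}$, and the upper bound in the third by the von Neumann entropy. The last row shows that the growth in $\kappa$ comes from the form of the objective (1) and is not inherent in the problem. In the counterexamples, the only error is a small secondary shift of the loadings, and the factors may be i.i.d. Gaussian.

The leading constants in the third row agree only at $\theta=\frac12$. We do not determine the best constant for other $\theta$, nor the best dependence on $\theta$ in the last row. As a by-product, Remark 20 shows that for $q\ge2$ the factor $(M+\varepsilon)/(m+\varepsilon)$ of [8] is necessary at every fixed ridge, a point left open there.

Several ingredients have appeared elsewhere. Kang and Seo [9] use the von Neumann entropy for change detection and compare its local weights with the Bures and Frobenius weights. Li and Xu [10] study how the ridge affects the power of high-dimensional change-point tests. A logarithmic gap between relative entropy and Bures distance is known in quantum state estimation [1, 6]. In particular, [6, Theorem 2.32] gives our upper bound on the entropy divergence for density matrices, up to a factor of two. We know of no earlier consistency threshold of the kind shown in the table.

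Section 2 states the results for a general signal series. Section 3 transfers them to factor models. All proofs are in Section 4.

## Conventions and notation

- $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\preceq$ the semidefinite order. The matrix units are $\mathsf E_{ij}$.
- The Bures–Wasserstein distance between $A,B\succeq0$ is given by
$$d(A,B)^2=\operatorname{Tr}A+\operatorname{Tr}B-2\operatorname{Tr}(A^{1/2}BA^{1/2})^{1/2}.$$
- We fix $q\ge2$, $\theta\in(0,1)$ and $0\le\delta<\min\{\theta,1-\theta\}$.
- The candidate set is $\mathcal D_n=\{k/n:1\le k<n\}\cap[\delta,1-\delta]$. The choice $\delta=0$ means no trimming. We put $\theta_n=\lfloor\theta n\rfloor/n$.
- Series may be triangular arrays, as in [8, Proposition 24]. For random data, all statements are pathwise.

## 2. Abstract framework in the Bures–Wasserstein distance

We use the pathwise quantities of [8], with $d$ in place of the Frobenius distance.

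**Definition 1 (Signal and noise).** Set
$$
d_{\rm within}=\sup\,\limsup_{n\to\infty} d(\widehat\Sigma_{a:b},\widehat\Sigma_{a':b'}),\qquad
d_{\rm between}=\inf\,\liminf_{n\to\infty} d(\widehat\Sigma_{a:b},\widehat\Sigma_{a':b'}).
$$
The supremum runs over pairs of intervals $[a,b],[a',b']$ on the same side of $\theta$. The infimum runs over pairs on opposite sides.

**Assumption 2.** Let $0\le m<M<\infty$.

**(S) Spectral bounds.** Every fixed interval $[a,b]$ contained in $[0,\theta]$ or in $[\theta,1]$ satisfies
$$\liminf_n\lambda_{\min}(\widehat\Sigma_{a:b})\ge m,\qquad\limsup_n\lambda_{\max}(\widehat\Sigma_{a:b})\le M.$$

We write $\kappa=M/m$ and $\mathcal S=\{A: mI_q\preceq A\preceq MI_q\}$.

**Definition 3 (Potentials and thresholds).** A *potential* is a concave map $\varphi$ from the positive semidefinite matrices to $[-\infty,\infty)$. It is required to be finite on positive definite matrices, and strictly concave on those that lie in $\mathcal S$.

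Its *threshold* $T(\varphi)$ is the infimum of all $\rho\ge1$ with the following property: for every series satisfying (S) and $d_{\rm between}>\rho\,d_{\rm within}$, every sequence of minimizers of (1) over $\mathcal D_n$ converges to $\theta$. If there is no such $\rho$, then $T(\varphi)=\infty$.

A potential may depend on $\theta$, $m$ and $M$, and it need not be smooth.

**Remark 4 (What the Frobenius theory gives).** By Lemma 14(iii), the condition $d_{\rm between}>c_\theta\sqrt\kappa\,d_{\rm within}$ implies condition (A4\*) of [8]. It therefore gives consistency for a large ridge. The first theorem halves this exponent and shows that no ridge does better.

**Theorem 5 (Fourth-root law).** *Let $m>0$. For $\varepsilon\ge0$ put*
$$
K_\varepsilon=\frac{M+m}{2}\max\Big\{\frac{M+\varepsilon}{M(m+\varepsilon)},\ \frac{m+\varepsilon}{m(M+\varepsilon)}\Big\}.
$$

(i) *For every $\varepsilon\ge0$,*
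$$T(\varphi_\varepsilon)\ge c_\theta\sqrt{K_\varepsilon}\ge\frac{c_\theta}{\sqrt2}\,\kappa^{1/4}.$$

(ii) *For $\varepsilon=\sqrt{mM}$,*
$$T(\varphi_\varepsilon)\le\frac{c_\theta}{\sqrt2}\,(\kappa^{1/4}+3).$$

**Remark 6 (The optimal ridge is asymptotically unique).** With $s=\sqrt\kappa\,(m+\varepsilon)/(M+\varepsilon)$ we have
$$
K_\varepsilon=\frac{M+m}{2\sqrt{mM}}\max\{s,s^{-1}\},\qquad\frac{\varepsilon}{\sqrt{mM}}=\frac{s\sqrt\kappa-1}{\sqrt\kappa-s}.\tag{2}
$$
As $\kappa\to\infty$, a ridge can therefore achieve $T(\varphi_\varepsilon)\sim c_\theta\kappa^{1/4}/\sqrt2$ only if $\varepsilon/\sqrt{mM}\to1$. Both $\varepsilon=0$ and $\varepsilon\to\infty$ give $K_\varepsilon=(\kappa+1)/2$.

Next we allow an arbitrary potential. For $m>0$, let $\pi(u)=\min\{\max\{u,m\},M\}$ and define
$$
\varphi_{\rm ent}(A)=\operatorname{Tr}h_{\rm ent}(A),\qquad h_{\rm ent}(x)=\int_0^x\log\frac{M}{\pi(u)}\,du .
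$$
On $\mathcal S$, this is the von Neumann entropy $-\operatorname{Tr}A\log A$ plus an affine function. Affine terms do not affect the minimizers of (1).

**Theorem 7 (A barrier for all potentials).**

(i) *If $m>0$ and $\kappa\ge e^3$, every potential satisfies*
$$T(\varphi)\ge\sqrt{\log\kappa-3}-1.$$
*If $m=0$, every potential satisfies $T(\varphi)=\infty$.*

(ii) *If $m>0$, then*
$$T(\varphi_{\rm ent})\le c_\theta\sqrt{\log\kappa+2}.$$

**Remark 8 (Integrating over the ridge).** We have $\int_0^\infty(x+\varepsilon)^{-2}\,d\varepsilon=1/x$. Up to terms that do not depend on $\nu$, the entropy objective is therefore the integral of the QML objectives over all ridges. For large $\kappa$, this integral has a far lower threshold than any single ridge.

The barrier disappears for a criterion that adapts to the pooled second moment $\Gamma=\widehat\Sigma_{0:1}$. Let $(\gamma_i,v_i)$ be its orthonormal eigenpairs, and set
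$$
N_\Gamma(Z)=\sum_{\gamma_i+\gamma_j>0}\frac{(v_i^\top Zv_j)^2}{\gamma_i+\gamma_j},\qquad
Z_n(\nu)=\nu(1-\nu)\big(\widehat\Sigma_{0:\nu}-\widehat\Sigma_{\nu:1}\big).
$$
Here $Z_n$ is the classical CUSUM process [4]. Up to a constant, $N_\Gamma$ is the Bures $\chi^2$-form [6, Definition 2.26].

**Theorem 9 (A criterion without conditioning).** *Assume (S) with $m=0$ and some $M<\infty$. If*
$$d_{\rm between}>\frac{1+\sqrt2}{\theta(1-\theta)}\,d_{\rm within},$$
*then every sequence $\tilde\theta_n\in\arg\max_{\nu\in\mathcal D_n}N_\Gamma(Z_n(\nu))$ converges to $\theta$.*

### 2.1. Proof heuristic and the role of rotations

Near $\operatorname{diag}(M,m)$, a second moment can move in three ways. The strong variance can change, the weak variance can change, or the eigenvectors can rotate. Per unit of squared Bures–Wasserstein distance, the curvatures of $\varphi_\varepsilon$ in these directions are
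$$
\frac{4M}{(M+\varepsilon)^2},\qquad\frac{4m}{(m+\varepsilon)^2},\qquad\frac{2(M+m)}{(M+\varepsilon)(m+\varepsilon)} .
$$
The ridge $\sqrt{mM}$ balances the first two. The third exceeds their geometric mean by the factor $(M+m)/(2\sqrt{mM})\approx\sqrt\kappa/2$, whatever the ridge. So a rotation can mask a break that is about $\kappa^{1/4}$ times larger.

For a general potential, we view the $2\times2$ matrices of fixed trace as a disc. After averaging over angles, the curvature along the boundary circle is proportional to the total curvature accumulated along a radius. Each dyadic range of the small eigenvalue must contribute a share of this total, or else a break at that scale is masked by a rotation. The number of ranges is of order $\log\kappa$.

## 3. Factor models with non-negligible errors

Following [8], let $p=p_n\to\infty$ and
$$x_t=\Lambda_\bullet f_t+e_t\in\mathbb R^p,$$
where $\bullet$ stands for $\le$ if $t\le\lfloor\theta n\rfloor$ and for $>$ otherwise. The number of factors in each regime is fixed. Let $E_{a:b}$ be the block average of $e_te_t^\top$.

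**Assumption 10.**

- **(F1)** The matrix $p^{-1}[\Lambda_\le\ \Lambda_>]^\top[\Lambda_\le\ \Lambda_>]$ converges to a limit of rank $q$.
- **(F2)** On each fixed interval in regime $\bullet$, the average of $f_tf_t^\top$ converges to $\Phi_\bullet\succ0$.
- **(F4$_\eta$)** For each fixed $[a,b]\subset[0,1]$, the sum of the $q$ largest eigenvalues of $E_{a:b}/p$ has limit superior at most $\eta^2$.

The first two conditions are those of [8], and the case $\eta=0$ of the third is their (F4). The size of the break is
$$
D=\liminf_n d(\Sigma_\le,\Sigma_>),\qquad\Sigma_\bullet=p^{-1}\Lambda_\bullet\Phi_\bullet\Lambda_\bullet^\top .
$$
The estimators act on the PCA scores $y_t=p^{-1/2}\widehat U^\top x_t$, where $\widehat U$ holds $q$ leading eigenvectors of $\sum_tx_tx_t^\top$.

**Proposition 11.** *Under Assumption 10, the scores satisfy (S) with $m=0$ and some finite $M$. Moreover,*
$$d_{\rm within}\le2\eta,\qquad d_{\rm between}\ge D-6c_\theta\,\eta .$$

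Call $\varphi$ *invariant* if $\varphi(OAO^\top)=\varphi(A)$ for all orthogonal $O$. The objective then does not depend on the basis of the PCA space. Both $\varphi_\varepsilon$ and $\varphi_{\rm ent}$ are invariant.

Let $T^{\rm fac}(\varphi)$ be the infimum of all $\rho\ge1$ such that $D>\rho\eta$ implies consistency in every model that satisfies Assumption 10 and whose scores satisfy (S).

**Corollary 12 (Error tolerance).**

(i) *Let $m>0$. For every $\varepsilon\ge0$,*
$$T^{\rm fac}(\varphi_\varepsilon)\ge2c_\theta\sqrt{K_\varepsilon}-1\ge\sqrt2\,c_\theta\kappa^{1/4}-1.$$
*For $\varepsilon=\sqrt{mM}$, we have $T^{\rm fac}(\varphi_\varepsilon)\le c_\theta(\sqrt2\,\kappa^{1/4}+11)$.*

(ii) *Let $m>0$ and $\kappa\ge e^3$. Every invariant potential satisfies*
$$T^{\rm fac}(\varphi)\ge2\sqrt{\log\kappa-3}-3,$$
*while $T^{\rm fac}(\varphi_{\rm ent})\le c_\theta(2\sqrt{\log\kappa+2}+6)$. For $m=0$, every invariant potential has $T^{\rm fac}(\varphi)=\infty$.*

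(iii) *Under Assumption 10 alone, $\tilde\theta_n\to\theta$ whenever $D>7\eta/(\theta(1-\theta))$.*

**Remark 13 (Every estimator needs $D>4\eta$).** Let $U\in\mathbb R^{p\times q}$ have orthonormal columns, let the block moments of $f_t$ converge to $I_q$, and take
$$x_t=\sqrt p\,U\operatorname{diag}(a_t,1,\dots,1)f_t .$$
Let $a_t$ equal $2,4,6$ on the three stretches cut out by $\theta<\theta'$. These data follow a model with $\eta=1$ in which the first loading jumps from $1$ to $5$ at $\theta$. They also follow one in which it jumps from $3$ to $7$ at $\theta'$. Both have $D=4$, and no estimator is consistent for both. Together with Corollary 12(iii), this shows that $D/\eta$ is the natural signal-to-noise ratio of the model.

## 4. Proofs

Section 4.1 reduces consistency to a comparison of two Jensen gaps and estimates these gaps in the distance $d$. Section 4.2 deduces the main results.

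### 4.1. Auxiliary results

We use the following facts from [3, Sections 2–3]. The function $d$ is a metric. For matrices $X,Y$ of the same shape,
$$d(XX^\top,YY^\top)\le\|X-Y\|_F.\tag{3}$$
Any $A,B\succeq0$ have square factors $X,Y$ that attain equality in (3). If $A,B\succ0$, there is $P\succ0$ with $B=PAP$.

**Lemma 14 (Properties of $d$).**

(i) *In any orthonormal basis, $d(A,B)^2\ge\sum_i(\sqrt{A_{ii}}-\sqrt{B_{ii}})^2$.*

(ii) *Any two points of the line segment $[B,C]$ are at distance at most $d(B,C)$.*

(iii) *For $A,B\in\mathcal S$, we have $2\sqrt m\,d(A,B)\le\|A-B\|_F\le2\sqrt M\,d(A,B)$.*

*Proof.* For (i), compare the norms of the rows of optimal factors.

Concatenating factors in (3) shows that $d^2$ is jointly convex. A pair of points of $[B,C]$ is a convex combination of $(B,B)$, $(B,C)$, $(C,B)$ and $(C,C)$. This gives (ii).

The upper bound in (iii) follows from $XX^\top-YY^\top=X(X-Y)^\top+(X-Y)Y^\top$. For the lower bound, let $(a_i,u_i)$ and $(b_j,v_j)$ be the eigenpairs of $A$ and $B$. Then
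$$\|A-B\|_F^2=\sum_{i,j}(u_i^\top v_j)^2(a_i-b_j)^2\ge4m\|A^{1/2}-B^{1/2}\|_F^2,$$
and (3) applies. ∎

**Lemma 15 (Limit profiles).** *Assume (S) and put $F_n(s)=n^{-1}\sum_{t\le sn}y_ty_t^\top$. Every subsequence has a further subsequence along which $F_n$ converges uniformly to a Lipschitz function $F$. The matrices*
$$\Sigma_{a:b}=\frac{F(b)-F(a)}{b-a}$$
*lie in $\mathcal S$. Two of them are at distance at most $d_{\rm within}$ if their intervals lie on the same side of $\theta$, and at least $d_{\rm between}$ if they lie on opposite sides.*

*Proof.* By (S), $\limsup_n\|F_n(b)-F_n(a)\|\le M(b-a)$. A diagonal argument gives convergence at all rationals to a Lipschitz function. Each $F_n$ is nondecreasing in the semidefinite order, so the convergence is uniform. The remaining claims follow from the convexity of $\mathcal S$ and the continuity of $d$. ∎

For such a limit, let $J(\nu)=\nu\varphi(\Sigma_{0:\nu})+(1-\nu)\varphi(\Sigma_{\nu:1})$. Define the Jensen gap
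$$G(A,B;\lambda)=\varphi((1-\lambda)A+\lambda B)-(1-\lambda)\varphi(A)-\lambda\varphi(B).$$
For $\theta<\nu<1$, put $A=\Sigma_{0:\theta}$, $B=\Sigma_{\theta:\nu}$ and $C=\Sigma_{\nu:1}$. Expanding both sides verifies the two-gap identity of [8]:
$$
J(\nu)-J(\theta)=\nu\,G\Big(A,B;\frac{\nu-\theta}{\nu}\Big)-(1-\theta)\,G\Big(C,B;\frac{\nu-\theta}{1-\theta}\Big).\tag{4}
$$

**Lemma 16 (A sufficient condition).** *Let $\varphi$ be a continuous potential with $|\varphi(A)|\le c(1+\|A\|)$. Suppose that $\alpha,\beta>0$ and*
$$
\alpha\,\lambda(1-\lambda)\,d(A,B)^2\le G(A,B;\lambda)\le\beta\,\lambda(1-\lambda)\,d(A,B)^2\tag{5}
$$
*for all $A,B\in\mathcal S$ and $\lambda\in[0,1]$. Then $T(\varphi)\le c_\theta\sqrt{\beta/\alpha}$.*

*Proof.* Work along a subsequence from Lemma 15. For $\nu\in\mathcal D_n$,
$$|\nu\varphi(\widehat\Sigma_{0:\nu})|\le c(\nu+\|F_n(\nu)\|),$$
and the same holds at the right endpoint and for the limit $F$. Hence $J$ extends continuously to $[0,1]$, and $J_n(\nu_n)\to J(\nu)$ whenever $\mathcal D_n\ni\nu_n\to\nu\in[0,1]$.

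For $\nu>\theta$, (4) and (5) give
$$
J(\nu)-J(\theta)\ge\frac{\theta(\nu-\theta)}{\nu}\Big(\alpha\,d_{\rm between}^2-\frac{\nu(1-\nu)}{\theta(1-\theta)}\,\beta\,d_{\rm within}^2\Big).
$$
Time reversal gives the corresponding bound for $\nu<\theta$. The fraction inside the bracket is at most $c_\theta^2$. So if $d_{\rm between}>c_\theta\sqrt{\beta/\alpha}\,d_{\rm within}$, then $\theta$ is the only minimizer of $J$ on $[0,1]$. Comparison with $J_n(\theta_n)$ shows that every limit point of minimizers of $J_n$ equals $\theta$. ∎

All lower bounds use the following series. Let $m>0$, $A,B,C\in\mathcal S$ and $\theta<\nu<1-\delta$. Choose square factors $X_A,X_B,X_C$ of $A,B,C$. Let $f_t\in\mathbb R^q$ have block second moments converging to $I_q$. One may cycle through the coordinate vectors multiplied by $\sqrt q$, or take almost any realization of an i.i.d. standard Gaussian sequence.

The *three-level series* is $y_t=X_tf_t$, where $X_t$ equals $X_A$, $X_B$, $X_C$ for $t/n$ in $(0,\theta]$, $(\theta,\nu]$, $(\nu,1]$ respectively. We call it *bad* for $\varphi$ if the right side of (4) is negative. We use the same terms for the mirror image of this construction.

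**Lemma 17 (Three-level series).** *A three-level series satisfies (S), and*
$$d_{\rm within}=d(B,C),\qquad d_{\rm between}=\min_{Z\in[B,C]}d(A,Z)\ge d(A,B)-d(B,C).$$
*If it is bad, no sequence of minimizers of $J_n$ converges to $\theta$.*

*Proof.* The block limits equal $A$ to the left of $\theta$ and fill the segment $[B,C]$ to the right. Lemma 14(ii) gives the formulas. A potential is continuous on the positive definite cone, so $J_n\to J$ locally uniformly on $(0,1)$, and $J$ is continuous. The last claim follows from $J(\nu)<J(\theta)$. ∎

For $m>0$, put $\mu=(M+m)/2$ and $R=(M-m)/(M+m)$. For $z\in\mathbb R^2$ define
$$
\Sigma(z)=\mu\begin{pmatrix}1+z_1&z_2\\z_2&1-z_1\end{pmatrix}\oplus mI_{q-2}.
$$
The first block has eigenvalues $\mu(1\pm|z|)$. Thus $\Sigma(z)\succ0$ for $|z|<1$, and $\Sigma(z)\in\mathcal S$ for $|z|\le R$. A rotation of the $z$-plane acts by orthogonal conjugation, so it preserves $d$.

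**Lemma 18 (Rotations).** *Let $|z|=R$ and $0\le w\le\sqrt M-\sqrt m$. There is $z'$ with $|z'|=R$ and $d(\Sigma(z),\Sigma(z'))=w$. It satisfies*
$$|z-z'|^2=\frac{2w^2}{\mu}\Big(1-\frac{w^2}{8\mu}\Big).\tag{6}$$

*Proof.* The common block $mI_{q-2}$ does not contribute to $d$. For a $2\times2$ matrix $P\succeq0$, we have $(\operatorname{Tr}P^{1/2})^2=\operatorname{Tr}P+2\sqrt{\det P}$. The product of the two $2\times2$ blocks has trace $2\mu^2(1+z\cdot z')$ and determinant $\mu^4(1-R^2)^2$. Hence
$$d(\Sigma(z),\Sigma(z'))^2=4\mu-2\mu\sqrt{4-|z-z'|^2},$$
which gives (6). The distance varies continuously from $0$ at $z'=z$ to $\sqrt2(\sqrt M-\sqrt m)$ at $z'=-z$. ∎

**Lemma 19 (Jensen gaps).** *Let $m>0$. Inequality (5) holds*

(i) *for $\varphi_\varepsilon$ with $\varepsilon=\sqrt{mM}$, where $\alpha=2/(\sqrt M+3\sqrt\varepsilon)^2$ and $\beta=1/\varepsilon$;*

(ii) *for $\varphi_{\rm ent}$, where $\alpha=1$ and $\beta=2+\log\kappa$.*

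*Proof.* For a $C^1$ function $h$, put $b_h(x,z)=h(z)+h'(z)(x-z)-h(x)$. Let $A$ and $Z$ be symmetric, with eigenpairs $(a_i,u_i)$ and $(z_j,v_j)$. The expansion familiar from the proof of Klein's inequality reads
$$
\mathcal B_h(A,Z):=\operatorname{Tr}\big[h(Z)+h'(Z)(A-Z)-h(A)\big]=\sum_{i,j}(u_i^\top v_j)^2\,b_h(a_i,z_j).\tag{7}
$$
Let $h$ be concave, so that $\mathcal B_h\ge0$, and let $\varphi=\operatorname{Tr}h$. With $\bar A=(1-\lambda)A+\lambda B$, every $Z\succeq0$ satisfies
$$
(1-\lambda)\mathcal B_h(A,Z)+\lambda\mathcal B_h(B,Z)=G(A,B;\lambda)+\mathcal B_h(\bar A,Z).\tag{8}
$$
It suffices to prove the two estimates
$$b_h(x,z)\ge\alpha(\sqrt x-\sqrt z)^2\quad\text{for }x,z\in[m,M],\tag{9}$$
$$\mathcal B_h(XX^\top,WW^\top)\le\beta\|X-W\|_F^2\quad\text{for }X,W\in\mathbb R^{q\times q}.\tag{10}$$

Indeed, (7), (9) and (3) give $\mathcal B_h\ge\alpha d^2$ on $\mathcal S\times\mathcal S$. Take $Z=\bar A$ in (8). The inequality $(1-\lambda)s^2+\lambda t^2\ge\lambda(1-\lambda)(s+t)^2$ and the triangle inequality then give the lower bound in (5).

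For the upper bound, take optimal factors $X,Y$ of $A,B$. Use (8) and (10) with $W=(1-\lambda)X+\lambda Y$ and $Z=WW^\top$.

*Argument for (i).* Here $b_h(x,z)=k(u)$, where $k(u)=u-1-\log u$ and $u=(x+\varepsilon)/(z+\varepsilon)$. For $0<v\le1$, the bound $-\log v\ge(1-v)+(1-v)^2/2$ gives $k(v^2)\ge2(1-v)^2$. Also $k(u)\ge k(1/u)$ for $u\ge1$. With $a=\max\{x,z\}$ and $b=\min\{x,z\}$, we obtain
$$
b_h(x,z)\ge\frac{2(\sqrt{a+\varepsilon}-\sqrt{b+\varepsilon})^2}{a+\varepsilon}=\frac{2(\sqrt a-\sqrt b)^2}{V^2},\qquad
V=\frac{a+\varepsilon+\sqrt{(a+\varepsilon)(b+\varepsilon)}}{\sqrt a+\sqrt b}.
$$
The identity $(a+\varepsilon)(b+\varepsilon)=(\sqrt{ab}+\varepsilon)^2+\varepsilon(\sqrt a-\sqrt b)^2$ yields
$$V\le\sqrt a+\frac{2\varepsilon}{\sqrt a+\sqrt m}+\sqrt\varepsilon .$$
The right side is convex in $\sqrt a\in[\sqrt m,\sqrt M]$. At both endpoints it is at most $\sqrt M+2\sqrt m+\sqrt\varepsilon\le\sqrt M+3\sqrt\varepsilon$. This proves (9).

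For (10) we use a standard coupling bound. The left side equals twice the Kullback–Leibler divergence of $\mathcal N(0,XX^\top+\varepsilon I)$ from $\mathcal N(0,WW^\top+\varepsilon I)$. These laws are the mixtures of $\mathcal N(X\xi,\varepsilon I)$ and of $\mathcal N(W\xi,\varepsilon I)$ over $\xi\sim\mathcal N(0,I)$. Joint convexity of the divergence bounds the left side by $\mathbb E|(X-W)\xi|^2/\varepsilon=\|X-W\|_F^2/\varepsilon$.

*Argument for (ii).* On $[m,M]$ we have $b_h(x,z)=x\log(x/z)-x+z$. So (9) follows from $\log(x/z)\ge2(1-\sqrt{z/x})$.

For (10), let $g(s)=h(s^2)$ on $\mathbb R$. This function is $C^1$, and outside four points
$$g''(s)=2h'(s^2)+4s^2h''(s^2)\ge-4.$$
Thus $b_g(s,t)\le2(s-t)^2$. Put $H=X-W$, $A=XX^\top$ and $Z=WW^\top$. Apply (7) to $g$ and the symmetric matrices
$$\widetilde X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad\widetilde W=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}.$$
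This gives $\mathcal B_g(\widetilde X,\widetilde W)\le2\|\widetilde X-\widetilde W\|_F^2=4\|H\|_F^2$.

Now $\operatorname{Tr}g(\widetilde X)=2\varphi(A)$, and the upper right block of $g'(\widetilde W)$ is $2h'(Z)W$. The last inequality therefore reads
$$\varphi(Z)+2\operatorname{Tr}\big(h'(Z)WH^\top\big)-\varphi(A)\le2\|H\|_F^2 .$$
Since $A-Z=WH^\top+HW^\top+HH^\top$ and $0\le h'\le\log\kappa$, we conclude that
$$\mathcal B_h(A,Z)\le2\|H\|_F^2+\operatorname{Tr}\big(h'(Z)HH^\top\big)\le(2+\log\kappa)\|H\|_F^2 .\qquad∎$$

### 4.2. Proofs of the main results

#### 4.2.1. Proof of Theorem 5

*Argument for (i).* The second inequality follows from (2). For the first, we may assume $\theta\le\frac12$ by symmetry. Fix $0<\rho<c_\theta\sqrt{K_\varepsilon}$, and choose $\nu\in(\theta,1-\delta)$ with
$$\rho^2<\frac{\nu(1-\nu)}{\theta(1-\theta)}\,K_\varepsilon .\tag{11}$$
One can take $\nu=\frac12$ if $\theta<\frac12$, and $\nu$ close to $\theta$ otherwise.

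Let $B=\Sigma(R,0)=\operatorname{diag}(M,m,\dots,m)$. For small $w>0$, Lemma 18 provides $C\in\mathcal S$ with $d(B,C)=w$ and
$$C-B=\sqrt{M+m}\;w\,(\mathsf E_{12}+\mathsf E_{21})+O(w^2).$$
We obtain $A\in\mathcal S$ from $B$ by changing one diagonal entry. If the first term attains the maximum in $K_\varepsilon$, set $A_{11}=(\sqrt M-\rho w)^2$. Otherwise set $A_{22}=(\sqrt m+\rho w)^2$.

Along $[B,C]$ the diagonal entries vary by $O(w^2)$. By Lemmas 14(i) and 17, the three-level series has
$$d_{\rm within}=w,\qquad d_{\rm between}\ge\rho w-O(w^2).$$

The negative Hessian of $\varphi_\varepsilon$ at $B$ is
$$Q(H)=\sum_{i,j}\frac{H_{ij}^2}{(B_{ii}+\varepsilon)(B_{jj}+\varepsilon)}.$$
Taylor expansion in (4) gives
$$
J(\nu)-J(\theta)=\frac{\nu-\theta}{2}\Big(\frac\theta\nu\,Q(A-B)-\frac{1-\nu}{1-\theta}\,Q(C-B)\Big)+O(w^3).\tag{12}
$$
Up to $O(w^3)$,
$$
Q(C-B)=\frac{2(M+m)w^2}{(M+\varepsilon)(m+\varepsilon)},\qquad
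Q(A-B)=\frac{4M\rho^2w^2}{(M+\varepsilon)^2}\ \text{ or }\ \frac{4m\rho^2w^2}{(m+\varepsilon)^2},
$$
according to the choice of $A$. In both cases $Q(C-B)/Q(A-B)\to K_\varepsilon/\rho^2$ as $w\to0$. By (11), the series is bad for small $w$.

So every number below $c_\theta\sqrt{K_\varepsilon}$ is exceeded by the ratio $d_{\rm between}/d_{\rm within}$ of some bad three-level series. Lemma 17 completes the argument.

*Argument for (ii).* Combine Lemmas 16 and 19(i), and note that $\sqrt{M/\varepsilon}=\kappa^{1/4}$. ∎

**Remark 20 (Two variants).**

(a) In the construction above, take instead $A=B-\rho w\mathsf E_{11}$ and $C=B+w\mathsf E_{22}$. The Frobenius signal-to-noise ratio of [8] is then exactly $\rho$, and the spectral bounds of [8] are exactly $m$ and $M$. With $\nu$ chosen as before, (12) shows that the series is bad for small $w$ whenever $\rho<c_\theta(M+\varepsilon)/(m+\varepsilon)$. So condition (A4) of [8] is sharp for all $q\ge2$, $\varepsilon\ge0$ and $0<m<M$.

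(b) The lower bound $c_\theta\kappa^{1/4}/\sqrt2$ also holds for a data-driven ridge $\varepsilon_n=r(\widehat\Sigma_{0:1})$, where $r$ is positive and continuous. Build the series for $\varepsilon=r(B)$. Then $\lim_n\varepsilon_n\to r(B)$ as $w\to0$, and (12) is locally uniform in $\varepsilon$.

#### 4.2.2. Proof of Theorem 7

*Argument for (i).* Let $m>0$ and $\rho\ge1$. Suppose that no three-level series with $d_{\rm between}>\rho\,d_{\rm within}$ is bad for $\varphi$. We show that
$$(\rho+1)^2\ge\log\kappa-3.\tag{13}$$
By Lemma 17, this proves the first claim. The claim for $m=0$ then follows by applying the first claim with floors $m'\downarrow0$.

*Averaging over rotations.* For $|r|<1$ put
$$\psi(r)=-\frac1{2\pi}\int_0^{2\pi}\varphi\big(\Sigma(r\cos\omega,r\sin\omega)\big)\,d\omega .$$
This function is finite, even and convex, and it is strictly convex on $[-R,R]$. Its left derivative at $R$ therefore satisfies $0<\psi'_-(R)<\infty$.

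Fix $r\in(-R,R)$ and set
$$x=\mu(1-r)\in(m,M),\qquad w=\frac{\sqrt x-\sqrt m}{\rho+1}.$$
Let $A=\Sigma(r,0)$ and $B=\Sigma(R,0)$. By Lemma 18, choose $C=\Sigma(z')$ with $|z'|=R$ and $d(B,C)=w$. Write $\ell=|z'-(R,0)|$.

We have $A_{22}=x$, $B_{22}=m$ and $A_{11}\ne B_{11}$. Lemma 14(i) gives $d(A,B)>(\rho+1)w$, and Lemma 17 gives $d_{\rm between}>\rho\,d_{\rm within}$. The same is true after any simultaneous rotation of the three points.

By hypothesis, the right side of (4) is thus nonnegative for all these rotations and all $\nu\in(\theta,1-\delta)$. Put $\lambda_1=(\nu-\theta)/\nu$ and $\lambda_2=(\nu-\theta)/(1-\theta)$. Averaging over the angle gives
$$
\nu\Big[(1-\lambda_1)\psi(r)+\lambda_1\psi(R)-\psi\big(r+\lambda_1(R-r)\big)\Big]
\ge(1-\theta)\Big[\psi(R)-\psi\Big(\sqrt{R^2-\lambda_2(1-\lambda_2)\ell^2}\Big)\Big].
$$
Divide by $\nu-\theta$ and let $\nu\downarrow\theta$. The result is
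$$\psi(R)-\psi(r)-\psi'_+(r)(R-r)\ge\psi'_-(R)\,\frac{\ell^2}{2R}.\tag{14}$$

*Summing over scales.* Consider the secant slope $r\mapsto(\psi(R)-\psi(r))/(R-r)$. It is locally Lipschitz on $[-R,R)$, vanishes at $-R$, and tends to $\psi'_-(R)$ as $r\uparrow R$. Almost everywhere, its derivative is the left side of (14) divided by $(R-r)^2$.

Integrate this derivative, use (14), and cancel $\psi'_-(R)$. Then insert (6) and $R-r=(x-m)/\mu$ to get
$$
1\ge\int_{-R}^R\frac{\ell^2}{2R(R-r)^2}\,dr=\frac1{R(\rho+1)^2}\int_m^M\frac{1-w^2/(8\mu)}{(\sqrt x+\sqrt m)^2}\,dx .
$$
The main term is
$$
\int_m^M\frac{dx}{(\sqrt x+\sqrt m)^2}=2\log\frac{\sqrt\kappa+1}2+\frac2{\sqrt\kappa+1}-1\ge\log\kappa-\log4-1 .
$$
Since $w\le(\sqrt x+\sqrt m)/2$, the subtracted term contributes at most $(M-m)/(32\mu)\le\frac1{16}$. As $R<1$ and $\log4+1+\frac1{16}<3$, inequality (13) follows.

*Argument for (ii).* Combine Lemmas 16 and 19(ii). ∎

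#### 4.2.3. Proof of Theorem 9

All $y_t$ lie in the range of $\Gamma$. For each $n$ we compute in that subspace, so we may assume $\Gamma\succ0$. In an eigenbasis of $\Gamma$ one checks that
$$N_\Gamma(Z)=\max_{Y=Y^\top}\big[2\operatorname{Tr}(YZ)-2\operatorname{Tr}(Y\Gamma Y)\big].\tag{15}$$
The maximizer solves $Y\Gamma+\Gamma Y=Z$, and it satisfies $N_\Gamma(Z)=\operatorname{Tr}(YZ)=2\operatorname{Tr}(Y\Gamma Y)$.

*The value at the break.* We claim that, for $L,L'\succeq0$,
$$\Gamma\preceq L+L'\quad\Longrightarrow\quad d(L,L')^2\le2N_\Gamma(L-L').$$
By adding $\tau I$ to both matrices and letting $\tau\downarrow0$, we may assume that they are positive definite. Write $L'=PLP$ with $P\succ0$. Following Fuchs and Caves [7], work in an eigenbasis of $P$, where $L'_{ii}=P_{ii}^2L_{ii}$. By (3),
$$
d(L,L')^2\le\|(I-P)L^{1/2}\|_F^2=\sum_i\Big(\sqrt{L_{ii}}-\sqrt{L'_{ii}}\Big)^2\le\sum_i\frac{(L_{ii}-L'_{ii})^2}{\Gamma_{ii}} .
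$$
The claim follows from (15) with the diagonal matrix $Y_{ii}=(L_{ii}-L'_{ii})/(2\Gamma_{ii})$.

Let $N_n$ be the maximal value of the criterion. Applying the claim to $\widehat\Sigma_{0:\theta}$ and $\widehat\Sigma_{\theta:1}$ gives
$$\liminf_n\sqrt{2N_n}\ge\theta(1-\theta)\,d_{\rm between}>(1+\sqrt2)\,d_{\rm within}.\tag{16}$$

*The endpoints.* Pass to a subsequence along which $F_n\to F$ and $\tilde\theta_n\to\nu$. Let $Y$ be the maximizer in (15) for
$$Z=Z_n(\tilde\theta_n)=F_n(\tilde\theta_n)-\tilde\theta_n\Gamma.$$
We have $-\Gamma\preceq Z\preceq\Gamma$. If $Yv=sv$, then $2s\,v^\top\Gamma v=v^\top Zv$. Hence $\|Y\|\le\frac12$ and $N_n\le\frac q2\|Z\|$. If $\nu\in\{0,1\}$, then $Z\to0$, which contradicts (16).

*Interior points.* Suppose that $\theta<\nu<1$; the case $\nu<\theta$ is symmetric. Put $B=\widehat\Sigma_{\theta:\tilde\theta_n}$, $C=\widehat\Sigma_{\tilde\theta_n:1}$ and $w_n=d(B,C)$. Then
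$$Z-Z_n(\theta_n)=(\tilde\theta_n-\theta_n)(B-\Gamma),\qquad Z=(1-\tilde\theta_n)(\Gamma-C).$$
Maximality and the Cauchy–Schwarz inequality for the form $N_\Gamma$ give
$$\operatorname{Tr}(YZ_n(\theta_n))\le N_n=\operatorname{Tr}(YZ).$$
So $\operatorname{Tr}Y(B-\Gamma)\ge0$, and therefore
$$N_n\le(1-\tilde\theta_n)\operatorname{Tr}Y(B-C).$$

Write $C=XX^\top$ and $B=(X+H)(X+H)^\top$ with $\|H\|_F=w_n$. Then
$$\operatorname{Tr}Y(B-C)\le2\|YX\|_F\,w_n+\tfrac12w_n^2.$$
Since $(1-\tilde\theta_n)C\preceq\Gamma$, we also have $(1-\tilde\theta_n)\|YX\|_F^2\le N_n/2$. Together these give $N_n\le\sqrt{2N_n}\,w_n+w_n^2/2$, that is,
$$\sqrt{2N_n}\le(1+\sqrt2)\,w_n .$$
By Lemma 15, $\lim_n w_n\le d_{\rm within}$, which contradicts (16). Hence $\nu=\theta$. ∎

#### 4.2.4. Proof of Proposition 11

*Blocks.* Fix an interval $[a,b]$ in regime $\bullet$. Let $\Phi_{a:b}$ be the average of $f_tf_t^\top$ on it. Two applications of (3) give
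$$
d\big(\widehat\Sigma_{a:b},\widehat U^\top\Sigma_\bullet\widehat U\big)\le\big(p^{-1}\operatorname{Tr}\widehat U^\top E_{a:b}\widehat U\big)^{1/2}+p^{-1/2}\|\Lambda_\bullet\|\,\big\|\Phi_{a:b}^{1/2}-\Phi_\bullet^{1/2}\big\|_F\le\eta+o(1).\tag{17}
$$
The last step uses Ky Fan's maximum principle and Assumption 10. It follows that $d_{\rm within}\le2\eta$. Since $d(A,0)^2=\operatorname{Tr}A$ and $\operatorname{Tr}\Sigma_\bullet$ is bounded, (S) holds with $m=0$ and a finite $M$.

*Loss in the projection.* We use a gap-free projection bound of the type found in [11]. Let $\mathbf S$ and $\mathbf E$ be the $p\times n$ matrices with columns $\Lambda_\bullet f_t/\sqrt{np}$ and $e_t/\sqrt{np}$, and let $\widehat P=\widehat U\widehat U^\top$. Write $\|\cdot\|_{(q)}$ for the Euclidean norm of the $q$ largest singular values, which is a matrix norm.

By (F1) and (F2), $\mathbf S$ has bounded rank and $\sigma_{q+1}(\mathbf S)\to0$. Weyl's inequality $\sigma_{q+i}(\mathbf S+\mathbf E)\le\sigma_{q+1}(\mathbf S)+\sigma_i(\mathbf E)$ then yields
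$$
\|(I-\widehat P)\mathbf S\|_F\le\|(I-\widehat P)(\mathbf S+\mathbf E)\|_{(q)}+\|\mathbf E\|_{(q)}+o(1)\le2\eta+o(1).
$$
Put $r_\bullet=\|(I-\widehat P)\Sigma_\bullet^{1/2}\|_F$. By (F2), the last display says that $\theta r_\le^2+(1-\theta)r_>^2\le4\eta^2+o(1)$. The Cauchy–Schwarz inequality gives $r_\le+r_>\le4c_\theta\eta+o(1)$.

By (3), $d(\Sigma_\bullet,\widehat P\Sigma_\bullet\widehat P)\le r_\bullet$. Hence
$$d\big(\widehat U^\top\Sigma_\le\widehat U,\widehat U^\top\Sigma_>\widehat U\big)=d\big(\widehat P\Sigma_\le\widehat P,\widehat P\Sigma_>\widehat P\big)\ge D-4c_\theta\eta-o(1).$$
With (17) and $c_\theta\ge1$, we obtain $d_{\rm between}\ge D-6c_\theta\eta$. ∎

#### 4.2.5. Proof of Corollary 12

*Upper bounds.* Proposition 11 gives $T^{\rm fac}(\varphi)\le2T(\varphi)+6c_\theta$. The upper bounds in (i) and (ii) now follow from Theorems 5 and 7. Part (iii) follows in the same way from Theorem 9, because
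$$\frac{2(1+\sqrt2)}{\theta(1-\theta)}+6c_\theta\le\frac{2+2\sqrt2+3/2}{\theta(1-\theta)}<\frac7{\theta(1-\theta)} .$$

*Lower bounds.* Take a bad three-level series with $d_{\rm between}>\rho\,d_{\rm within}$, and choose $X_B,X_C$ optimal in (3). Let $U\in\mathbb R^{p\times q}$ have orthonormal columns, put $W=(X_B+X_C)/2$, and set
$$x_t=\sqrt p\,UX_tf_t,\qquad\Lambda_\le=\sqrt p\,UX_A,\qquad\Lambda_>=\sqrt p\,UW .$$
The error vanishes before the break and equals $\pm\frac12\sqrt p\,U(X_B-X_C)f_t$ after it. So Assumption 10 holds with $\eta=d(B,C)/2$, and
$$D=d(A,WW^\top)\ge d(A,B)-\eta>(2\rho-1)\,\eta .$$

For large $n$, the scores are $O_nX_tf_t$ with $O_n$ orthogonal. They satisfy (S), and an invariant potential gives them the same objective as the three-level series. By Lemma 17, $T^{\rm fac}(\varphi)\ge2\rho-1$. Sections 4.2.1 and 4.2.2 provide such series for $\rho$ arbitrarily close to the respective lower bounds, whenever those bounds exceed $1$. Otherwise the claimed bounds follow from $T^{\rm fac}\ge1$. ∎
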